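# The Learning Curves of Output-Side Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

In output-side domain adaptation, introduced by Galanti and Wolf, a learner receives labeled source examples and sees only outputs from the target domain. We determine all minimax learning curves of this problem, up to absolute constants, for the realizable 0-1 loss under a bounded density ratio. With target inputs, the risk after $m$ labeled examples is known to be either $\tilde O(1/m)$ or at least $1/4$. With target outputs, we show that every curve that decays no faster than $1/m$ occurs, already for classes of permutations. The only other possible curve is zero. Consequently, weak learners cannot be boosted, and no dimension of VC type characterizes learnability. For bijections and injective feature maps, we also show that the bound of Galanti and Wolf can be driven to zero only when the curve is $\tilde O(1/m)$. Finally, an arbitrarily small shift can make a learnable class unlearnable.

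## 1 Introduction

In output-side domain adaptation [1], the learner is trained on input-output pairs from a source domain and evaluated on a target domain. All it sees of the target is a collection of outputs, such as programs without their specifications. Galanti and Wolf bound the target risk by learning a pseudo-inverse that carries these outputs back to a feature space. Their bound closely resembles the discrepancy bound for unlabeled target inputs [2]. We ask how far it can be improved, and whether the best possible guarantees of the two problems are also alike.

We work in a favorable case. The labeling function is in the hypothesis class, and the target distribution is at most $B$ times the source distribution. With target inputs, this case is settled by the Daniely–Shalev-Shwartz (DS) dimension [4, 5]. If the dimension is finite, the risk is $\tilde O(B/m)$. If it is infinite, the risk never falls below $1/4$.

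Our main result (Thm. 4) is that target outputs obey no such dichotomy. Take any nonincreasing function $\varepsilon$ that equals $1$ on $(0,1]$ and for which $t\varepsilon(t)$ is nondecreasing. There is a class of permutations whose minimax risk is $\Theta(\varepsilon(m/B))$, simultaneously for all $m$ and $B$. Conversely, for each $B$, every nonzero learning curve has this form.

For example, the optimal rate can be $m^{-1/3}$ or $1/\log m$. The risk can also fall at rate $1/m$ to any prescribed level and stay there forever.

Two further results concern the form of the bound in [1]. For classes of bijections, the pseudo-inverse method with injective features misses every curve that is not $\tilde O(1/m)$ (Thm. 5). On the other hand, an additive charge for the shift cannot be avoided, even when $B$ is close to $1$ and the class is learnable without shift (Thm. 6).

The main tool is a random encoding of symbols by sets of outputs. The uniform output distribution hides the symbol, but confines the resulting ambiguity to a small part of the input mass. Any output distribution that makes the ambiguous part much larger reveals short lists of candidate symbols. We combine this encoding with a class that is hard in general and easy given short lists.

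The closest earlier work is that of Lechner and Ben-David [8]. Following [9], they rule out characterizing dimensions for distribution learning and for classification over restricted families of distributions. There, the family of distributions is part of the construction. Here only the hypothesis class can be designed, and the adversary is free to concentrate on its hardest inputs. The value of unlabeled inputs is studied in [3, 6, 7]. Later work on unpaired data gives risk bounds [14] and identifiability conditions [15]. We know of no published minimax analysis of the output-side problem.

## 2 Preliminaries

We first define the minimax risk and then recall the two results with which ours are compared.

### 2.1 The setting

The sets $\mathcal X$ and $\mathcal Y$ are countable, and $\mathcal H$ is a nonempty class of functions $\mathcal X\to\mathcal Y$. As in [1], $p\circ D$ is the distribution of $p(x)$ for $x\sim D$. We write
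$$R_D[h_1,h_2]=\Pr_{x\sim D}[h_1(x)\ne h_2(x)],\qquad \mathrm{disc}_{\mathcal C}(D_1,D_2)=\sup_{c_1,c_2\in\mathcal C}\big|R_{D_1}[c_1,c_2]-R_{D_2}[c_1,c_2]\big|.$$
The 0-1 loss is a metric, and every bijection is an isometry for it. Classes of bijections therefore satisfy the triangle and bi-Lipschitz assumptions of [1] with constant $1$.

Fix $B\ge1$. An *instance* is a triple $(D_S,D_T,y)$ with $y\in\mathcal H$ and $D_T\le B\,D_S$. A learner receives $m\ge1$ pairs $(x_i,y(x_i))$, with the $x_i$ drawn i.i.d. from $D_S$. An *output-side* learner also receives $\nu:=y\circ D_T$. An *input-side* learner receives $D_T$ instead. Learners may be randomized and may return any function $h:\mathcal X\to\mathcal Y$.

**Definition 1 (Learning curve).** The output-side learning curve is
$$\mathcal R_{\mathcal H,B}(m)=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbb E\,R_{D_T}[h,y].$$
The class is *learnable* at shift $B$ if this tends to $0$.

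Since $\nu$ is given exactly, our lower bounds hold for any number of output samples. Finite output samples are discussed after Thm. 3.

### 2.2 Known generalization bounds

**Definition 2 (DS dimension).** A *pseudo-cube* of dimension $d$ is a nonempty finite set of vectors of length $d$ in which every vector has, for each $i$, a neighbor that differs from it exactly in coordinate $i$. The dimension $\mathrm{DS}(\mathcal H)$ is the supremum of all $d$ for which the restriction of $\mathcal H$ to some $d$ inputs contains a pseudo-cube.

Below, $\tilde O$ hides powers of $\log m$ and constants that depend on the class.

**Theorem 1 ([4, 5]).** *If $\mathrm{DS}(\mathcal H)<\infty$, some learner that uses only the labeled pairs has expected source risk $\tilde O(1/m)$, and hence expected target risk $\tilde O(B/m)$. If $\mathrm{DS}(\mathcal H)=\infty$, then for every $m$, every input-side learner has expected risk at least $1/4$ on some instance with $D_S=D_T$.*

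For the second part, take the uniform distribution on $d\ge2m$ inputs and a uniformly random member of a pseudo-cube on them. The test input is unseen with probability at least $1/2$. Given all the other labels, its label is uniform over at least two values.

The bound of [1] concerns a hypothesis $h=g\circ f$, with $g$ in a class $\mathcal H_2$, and a pseudo-inverse $\hat g$ in a class $\mathcal H_2'$. Let $h_S^*=g_S^*\circ f$ and $h_T^*=g_T^*\circ f$ minimize the source and target risks over $\mathcal H_2\circ f$.

**Theorem 2 ([1, Thm. 3]).** *We have $R_{D_T}[h,y]\lesssim\Gamma(f,g,\hat g)$, where*
$$\begin{aligned}\Gamma(f,g,\hat g)={}&R_{D_S}[h,h_S^*]+R_{D_S}[h_S^*,h_T^*]+R_{D_T}[h_T^*,y]\\&+R_{\hat g\circ\nu}[\hat g_T\circ g_T^*,\mathrm{Id}]+R_{f\circ D_T}[\hat g_T\circ g_T^*,\mathrm{Id}]\\&+R_\nu[g\circ\hat g,\mathrm{Id}]+\mathrm{disc}_{\mathcal H_2}(f\circ D_S,\hat g\circ\nu),\end{aligned}$$
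*and $\hat g_T\in\mathcal H_2'$ minimizes the middle line.*

## 3 Output-side learning curves

**Definition 3 (Admissible function).** A function $\varepsilon:(0,\infty)\to(0,1]$ is *admissible* if it is nonincreasing, it equals $1$ on $(0,1]$, and $t\varepsilon(t)$ is nondecreasing.

We show that learning curves satisfy these constraints up to constants. We then construct a class for each admissible function.

### 3.1 Constraints on the curve

**Lemma 1.** *Every curve $\mathcal R=\mathcal R_{\mathcal H,B}$ is nonincreasing and satisfies the following.*

*(a) $m\mathcal R(m)\le4M\mathcal R(M)$ whenever $m\le M$.*

*(b) Either $\mathcal R\equiv0$, or $\mathcal R(m)\ge\frac1{16}\min(1,B/m)$ for all $m$.*

*Proof.* Monotonicity is clear.

(a) Take a learner for $M$ pairs with worst-case risk $r$, and put $p=m/(2M)$. Given $m$ pairs, let $(x_0,y(x_0))$ be the first, and define
$$D_S'=(1-p)\delta_{x_0}+pD_S,\qquad D_T'=(1-p)\delta_{x_0}+pD_T.$$
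This is an instance, and its output distribution $(1-p)\delta_{y(x_0)}+p\nu$ is known. To sample $M$ pairs from it, toss $M$ coins of bias $p$ and use a fresh source pair for each head. By Markov's inequality, there are at most $m-1$ heads with probability at least $1/2$. Simulate the learner conditioned on this event. Since $R_{D_T}\le R_{D_T'}/p$, the expected risk is at most $2r/p=4Mr/m$.

(b) Suppose there are $h,h'\in\mathcal H$ and inputs $x_0,x,x_1,x_2$ with
$$h(x_0)=h'(x_0),\qquad h(x)=h'(x_2)\ne h'(x)=h(x_1).\tag{1}$$
Put $\theta=\frac14\min(1,B/m)$. For $y=h$, take $D_T=(1-2\theta)\delta_{x_0}+\theta\delta_x+\theta\delta_{x_1}$, and define $D_S$ in the same way with $\theta/B$ in place of $\theta$. For $y=h'$, replace $x_1$ by $x_2$. The two instances have the same $\nu$. In each, all training inputs equal $x_0$ with probability at least $1/2$. The correct answers at $x$ differ, so the average risk is at least $\theta/4$.

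Now suppose that (1) never occurs. At an input $x$, predict $h(x)$ for any $h\in\mathcal H$ that fits the first pair, has $\operatorname{supp}\nu$ in its image, and satisfies $h(x)\in\operatorname{supp}\nu$. If $D_T(x)>0$, then $y$ is such a function. Any other one agrees with $y$ at $x$, since otherwise (1) would occur. The risk is zero. ∎

### 3.2 Pseudo-cubes without short cycles

Brukhim et al. [5] obtain pseudo-cubes without squares from the work of Januszkiewicz and Świątkowski [11]. We need to exclude all short cycles. Groups of the required kind are known [10, 11]. We give a direct proof using Otto's amalgamation chains [10].

**Lemma 2.** *For all integers $d\ge1$ and $r\ge2$, there are a finite set $\Sigma$ and a nonempty $C\subseteq\Sigma^d$ with two properties.*

*(a) For each $i$ there is an involution $\tau_i$ of $C$ that changes coordinate $i$ of every vector and no other coordinate.*

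*(b) For $i\ne j$, the bipartite graph with edges $\{(b_i,b_j):b\in C\}$ has no cycle of length at most $r$.*

*Proof.* For $\alpha\subseteq[d]$, write $\alpha-i$ for $\alpha\setminus\{i\}$. By induction on $|\alpha|$, we build finite groups $G_\alpha$, generated by elements $\sigma_i$ ($i\in\alpha$) of order two, such that for each $i\in\alpha$:

- (P1) the generators other than $\sigma_i$ generate a copy of $G_{\alpha-i}$, with generators matched by name;
- (P2) there is a homomorphism $\rho_i:G_\alpha\to G_{\alpha-i}$ that kills $\sigma_i$ and fixes the other generators.

Applying $\rho_i$ to an element of the intersection shows that these properties imply
$$G_{\alpha-i}\cap G_{\alpha-j}=G_{\alpha-i-j}.\tag{2}$$
Start with $G_\emptyset=1$ and $G_{\{i\}}=\mathbb Z/2$. In a Cayley graph, the edge $\{w,w\sigma_i\}$ has color $i$.

Let $|\alpha|\ge2$. An *$\alpha$-chain* is built from two distinct colors $i,j\in\alpha$ and a sequence of at most $r$ *pieces*. The pieces are alternately copies of the Cayley graphs of $G_{\alpha-i}$ and $G_{\alpha-j}$. A *joint* of a piece is a left coset of $G_{\alpha-i-j}$, together with its edges of colors in $\alpha-i-j$. Each piece is glued to the next by a color-preserving isomorphism between one joint of each, and no joint is used twice.

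Every vertex of a chain meets at most one edge of each color. Let $\sigma_l$ move a vertex along its edge of color $l$, and fix it if there is none. Define $G_\alpha$ as the permutation group generated in this way, acting on the right on the disjoint union of the finitely many $\alpha$-chains.

Restriction to a one-piece chain gives (P2). For (P1), it is then enough to show that the relations of $G_{\alpha-l}$ hold on every component that remains when color $l$ is deleted from a chain.

If $l=i$, a component is either a piece of type $G_{\alpha-i}$ or an unused joint in a piece of the other type. The group $G_{\alpha-i}$ acts on the former by multiplication, and on the latter through its homomorphism $\rho_j$. The case $l=j$ is symmetric.

If $l\notin\{i,j\}$, each piece splits into Cayley graphs of $G_{\alpha-l-i}$ or of $G_{\alpha-l-j}$. By (2) for the smaller groups, each of these meets a given joint either not at all or in exactly one coset of $G_{\alpha-l-i-j}$. It is therefore glued to at most one part of the previous piece and at most one part of the next, along different cosets. Every component is thus an $(\alpha-l)$-chain, on which $G_{\alpha-l}$ acts by definition. This completes the induction.

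Let $C$ consist of the vectors of cosets $(wG_{[d]-i})_{i\in[d]}$, for $w\in G_{[d]}$. The vector determines $w$, because an element of all the subgroups $G_{[d]-i}$ is fixed by the trivial map $\rho_1\circ\cdots\circ\rho_d$. Also $\sigma_i\notin G_{[d]-i}$, since $\rho_i$ does not fix it. The map $w\mapsto w\sigma_i$ therefore gives (a).

For (b), suppose there is a cycle of length $t\le r$, and represent its consecutive edges by $w_0,\dots,w_t=w_0$. The elements $u_k=w_{k-1}^{-1}w_k$ lie alternately in $G_{[d]-i}$ and $G_{[d]-j}$, and none lies in both. Their product is $1$. Form a chain of $t$ pieces by identifying $u_kv$ in piece $k$ with $v$ in piece $k+1$, for all $v\in G_{[d]-i-j}$. The product $u_1\cdots u_t$ moves the vertex $1$ of the first piece to the vertex $u_t$ of the last piece, which lies in no other piece. This is a contradiction. ∎

If each coordinate is restricted to $r/2$ symbols, the graphs in (b) become forests. Prediction is then easy by the one-inclusion method [12]. The next lemma is the case of DS dimension one (cf. [13]), and we include its proof.

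**Lemma 3.** *Let $F$ be a finite set of vectors such that, for all coordinates $u\ne v$, the bipartite graph $\{(f_u,f_v):f\in F\}$ is a forest. There is a rule for guessing a coordinate from all the others that, for each $f\in F$, errs on at most one coordinate.*

*Proof.* A *line in direction $u$* is a maximal subset of $F$ whose members agree outside $u$. We claim that the incidence graph of vectors and lines is a forest.

A cycle would give a closed walk $f^0,\dots,f^t=f^0$ in which each step changes one coordinate and consecutive steps change different coordinates. Choose a shortest segment $f^p,\dots,f^{p'}$ during which some coordinate $u$ leaves a value $c$ and returns to it. The first and last steps change $u$. The second step changes some $v\ne u$.

The edges $(f^k_u,f^k_v)$, for $p<k<p'$, form a connected subgraph that avoids $c$. This subgraph contains $f_v^{p+1}$ and $f_v^{p'-1}$, both of which are neighbors of $c$. In a forest they must coincide. Hence $v$ leaves a value and returns to it within a shorter segment, a contradiction.

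Root each tree of the incidence graph at a vector. The observed coordinates specify a line, and we guess according to its parent. This rule is wrong for $f$ only on the line that is the parent of $f$. ∎

### 3.3 Short lists from the output distribution

The next lemma is the main new ingredient. The length of the lists must not depend on $|\Sigma|$, because Lemma 2 produces $\Sigma$ only after that length is fixed.

**Lemma 4.** *For every integer $q\ge1$ and every finite set $\Sigma$, there are finite sets $X_0,Y_0$ and injections $\pi_s:X_0\to Y_0$, for $s\in\Sigma$, with the following properties.*

*(a) $\gamma:=|X_0|/|Y_0|$ lies in $[\frac1{2q},\frac1q]$, and $\pi_s(x)\ne\pi_{s'}(x)$ for all $x$ and all $s\ne s'$.*

*(b) For every finite measure $\mu$ on $Y_0$, there are random lists $\Lambda(x)\subseteq\Sigma$, each of size at most $q^2$, such that*
$$\mathbb E\,\mu\{\pi_s(x):x\in X_0,\ s\notin\Lambda(x)\}\le\frac8q\,\mu(Y_0)\qquad\text{for every }s\in\Sigma.$$

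*Proof.* Let $k=qN$ and $Y_0=[k]$. Choose independent uniformly random injections $\pi_s:[N]\to[k]$.

Given an ordering of $\Sigma$, call $W\subseteq\Sigma\times[k]$ a *staircase* if each column $\{s:(s,a)\in W\}$ is either empty or an initial segment of length at least $q^2$. Call $(s,x)$ a *hit* if $(s,\pi_s(x))\in W$, and let $n_x(W)$ count the hits at $x$. We claim that, with probability tending to $1$ as $N\to\infty$, all staircases for all orderings satisfy
$$\sum_x\big(n_x(W)-1\big)_+\le\frac8q|W|.\tag{3}$$

Fix a staircase of size $\omega\ge q^2$. Put
$$u=8\omega/q,\qquad \beta=\min(1,\omega/k),\qquad p_s=|\{a:(s,a)\in W\}|/k.$$
Any given distinct cells $(s,x)$ are all hits with probability at most the product of their $p_s$. If (3) fails, there are at least $u$ hits. There are also at least $u/2$ disjoint couples of hits, each couple sharing its $x$.

The sum of $p_s$ over all cells is $u/8$. The sum of $p_sp_{s'}$ over all such couples of cells is at most $(\omega/k)u/16$. For nonnegative numbers with total $M$, the sum of the products of $j$ distinct terms is at most $M^j/j!\le(eM/j)^j$. So (3) fails with probability at most $(e/8)^u$, and also at most $(e\beta/8)^{u/2}$ if $\omega\le k$. Since $e^2<8$, the failure probability is always at most
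$$(\beta/e)^{4\omega/q}.$$

To count staircases, put $z=(\beta/e)^{2/q}$. For a fixed ordering, the number of staircases of size $\omega$ is at most
$$z^{-\omega}\Big(1+\frac{z^{q^2}}{1-z}\Big)^k\le z^{-\omega}e^{\omega/q}.$$
Here we used $kz^{q^2}\le\omega e^{-2q}$, $\,1/(1-z)\le2q$ and $2qe^{-2q}\le1/q$. The union bound over these staircases is at most $\beta^{2\omega/q}e^{-\omega/q}\le(\omega/k)e^{-\omega/q}$. Summing over $\omega$ and the $|\Sigma|!$ orderings gives $O(1/k)$, with $q$ and $\Sigma$ fixed. This proves the claim.

The expected number of $x$ at which two of the injections agree is at most $|\Sigma|^2$. For large $N$, we can therefore fix injections that satisfy (3) and have at most $N/2$ such points. Delete these points to obtain $X_0$. This preserves (3) and gives (a).

For (b), fix a probability vector $\lambda$ on $\Sigma$, and order $\Sigma$ by decreasing $\lambda_s$. Let $\Lambda(x)$ contain the first $q^2-1$ symbols and, if any symbols remain, one that maximizes $\lambda_s\mu(\pi_s(x))$ among them.

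For $\theta>0$, let $W_\theta$ be the staircase obtained from $\{(s,a):\lambda_s\mu(a)>\theta\}$ by deleting the columns shorter than $q^2$. Suppose $s\notin\Lambda(x)$ and $\lambda_s\mu(\pi_s(x))>\theta$. Then both $s$ and the chosen maximizer are hits at $x$. The number of such $s$ is thus at most $(n_x(W_\theta)-1)_+$. Integrating (3) over $\theta$ gives
$$\sum_s\lambda_s\,\mu\{\pi_s(x):s\notin\Lambda(x)\}\le\frac8q\int_0^\infty|W_\theta|\,d\theta\le\frac8q\,\mu(Y_0).$$
Such lists exist for every $\lambda$, so the minimax theorem for finite games gives (b). ∎

### 3.4 Matching bounds

We describe hypotheses by *templates*, which are finite partial injections from $\mathcal X$ to $\mathcal Y$. The following completion is a bijective version of the familiar device of giving each hypothesis an identifying label [4].

**Lemma 5.** *Let $\mathcal X$ and $\mathcal Y$ be countably infinite. Consider a countable family of templates in which each input and each output occurs in finitely many distinct pairs. The templates extend to bijections so that each added pair lies in exactly one of the bijections and in no template.*

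*Proof.* Enumerate the requirements that a given template be defined at a given input, or attain a given output. At each stage, only finitely many pairs have been added. Only finitely many partners are therefore excluded by injectivity, by earlier additions or by the templates. If the requirement is unmet, choose any other partner. ∎

We call the added pairs *private*. One private pair identifies the hypothesis.

**The class.** For each pair $(q,d)$ of positive integers we build a *block*, with its own inputs and outputs. Take $C$ and $\Sigma$ from Lemma 2 with $r=2q^2$, and then $X_0,Y_0,\pi_s$ from Lemma 4.

The outputs of the block are the points $(i,a)\in[d]\times Y_0$ and an anchor $o$. Its inputs are the *coding inputs* $(i,x)\in[d]\times X_0$, one *padding input* $\langle i,a\rangle$ for each output $(i,a)$, and an anchor $o$. Each $b\in C$ gives the template
$$(i,x)\mapsto(i,\pi_{b_i}(x)),\qquad \langle i,a\rangle\mapsto(i,a)\ \text{ for }a\notin\pi_{b_i}(X_0),\qquad o\mapsto o.$$

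Let $\mathcal X$ and $\mathcal Y$ be the unions over all blocks, and apply Lemma 5. Identifying both sets with $\mathbb N$, we obtain permutations $h_b$. For a nonempty set $J$ of pairs $(q,d)$, let $\mathcal H_J$ consist of the permutations from the blocks in $J$, and put
$$\phi_J(t)=\sup_{(q,d)\in J}\min\Big(\frac1q,\frac dt\Big).$$

**Theorem 3.** *For all $m\ge1$ and $B\ge1$,*
$$\frac1{16}\,\phi_J(m/B)\le\mathcal R_{\mathcal H_J,B}(m)\le8\,\phi_J(m/B)+\frac{2B}m.$$

*Proof.* We begin with the lower bound. Fix a block in $J$. Let $U$ be uniform on $[d]\times Y_0$, and put $p=\min(1,Bd/(4m\gamma))$. Define
$$\nu=pU+(1-p)\delta_o,\qquad \nu_S=\tfrac pBU+\big(1-\tfrac pB\big)\delta_o.$$
For $b\in C$, take $y=h_b$, $D_T=h_b^{-1}\circ\nu$ and $D_S=h_b^{-1}\circ\nu_S$. These are instances with a common $\nu$. In each, the set $\{i\}\times X_0$ has target mass $p\gamma/d$, spread uniformly.

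Let $b'=\tau_i(b)$. Couple the source samples for $b$ and $b'$ by drawing the same outputs. Two coupled pairs can differ only if their output lies in $\{i\}\times(\pi_{b_i}(X_0)\cup\pi_{b_i'}(X_0))$. The samples therefore differ with probability at most $2mp\gamma/(Bd)\le1/2$.

The functions $h_b$ and $h_{b'}$ disagree throughout $\{i\}\times X_0$. At each of these inputs, the learner's two error probabilities thus sum to at least $1/2$. Averaging over $b$ and summing over $i$ gives risk at least
$$\frac{p\gamma}4\ge\frac1{16}\min\Big(\frac1q,\frac{Bd}m\Big).$$

For the upper bound, the learner first draws lists $\Lambda_i(x)$ for every block and every $i$, by applying Lemma 4 to $\mu(a)=\nu(i,a)$. The lists are independent of the labeled sample. By Lemma 4(a), a template pair with input $(i,x)$ reveals $b_i$. Call the pair *listed* if $b_i\in\Lambda_i(x)$. The learner uses the first applicable rule:

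1. If the sample contains a private pair, use the hypothesis it identifies.
2. At $o$, predict $o$. At $\langle i,a\rangle$, predict $(i,a)$.
3. At $(i,x)$, if the sample contains a coding input of this block with the same $i$, use the revealed symbol $b_i$.
4. Otherwise, let $V$ consist of the test input and the inputs of the listed sample pairs in this block. Guess the symbol by the rule of Lemma 3 for
$$F_V=\big\{(b_j)_{(j,x')\in V}:\ b\in C,\ b_j\in\Lambda_j(x')\text{ for all }(j,x')\in V\big\}.$$
If no member of $F_V$ fits the sample, guess arbitrarily.

Lemma 3 applies to $F_V$. Two inputs with the same index give a matching. Two with different indices give a graph on at most $2q^2$ vertices, which is a forest by Lemma 2(b). Given the lists, we fix one rule for each set $V$.

Let $y=h_b$ belong to block $(q,d)$. Suppose for the moment that the test pair is drawn from the source, so that all $m+1$ pairs are exchangeable. Consider three events.

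- The test pair is private and no sample pair is. This has probability at most $1/(m+1)$.
- The test input is a coding input of this block, and no coding input in the sample has its block and index. This has probability at most $d/(m+1)$.
- The test pair is listed and the learner errs. This has probability at most $1/(m+1)$. Indeed, such an error comes from rule 4, and $V$ is the same whichever listed pair is held out. By Lemma 3, at most one choice causes an error.

Drawing the test pair from the target multiplies each of these bounds by at most $B$. By Lemma 4(b), the expected target mass of the unlisted coding inputs of the block is at most $8/q$. Hence
$$\mathbb E\,R_{D_T}[h,y]\le\frac Bm+\min\Big(\frac{Bd}m,\ \frac8q+\frac Bm\Big),$$
which implies the claim. ∎

The learner uses $\nu$ only to form the lists. It can use the empirical distribution of $n$ target outputs instead. This increases the bound on the unlisted mass, and so on the risk, by at most $\sqrt{d|Y_0|/n}$, where $d$ and $Y_0$ belong to the block of $y$.

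**Theorem 4 (Classification of learning curves).**

*(a) For every admissible $\varepsilon$, there is a class $\mathcal H$ of permutations of $\mathbb N$ such that, for all $m\ge1$ and $B\ge1$,*
$$\tfrac1{32}\,\varepsilon(m/B)\le\mathcal R_{\mathcal H,B}(m)\le10\,\varepsilon(m/B).$$

*(b) For every class $\mathcal H$ and every $B\ge1$, either $\mathcal R_{\mathcal H,B}\equiv0$, or there is an admissible $\varepsilon$ such that, for all $m\ge1$,*
$$\tfrac1{16}\,\varepsilon(m/B)\le\mathcal R_{\mathcal H,B}(m)\le\varepsilon(m/B).$$

*Proof.* (a) Take $J=\{(\lceil1/\varepsilon(t)\rceil,\lfloor t\varepsilon(t)\rfloor):t\ge1\}$. By admissibility, $\min(\varepsilon(t),t\varepsilon(t)/t')\le\varepsilon(t')$ for all $t,t'$. Thus $\phi_J\le\varepsilon$. The pair for $t=\max(1,t')$ gives $\phi_J(t')\ge\varepsilon(t')/2$. Now apply Thm. 3, using $\mathcal R\le1$ and $\varepsilon(t)\ge\min(1,1/t)$.

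(b) Suppose $\mathcal R=\mathcal R_{\mathcal H,B}$ is not identically zero, and define
$$\varepsilon(t)=\max\Big\{\min\Big(1,\frac1t\Big),\ \sup_{j\ge1}\mathcal R(j)\min\Big(1,\frac j{Bt}\Big)\Big\}.$$
This function is admissible, and the term $j=m$ gives $\varepsilon(m/B)\ge\mathcal R(m)$. By Lemma 1, every term at $t=m/B$ is at most $16\mathcal R(m)$. ∎

If $t\varepsilon(t)\to\infty$, the class in (a) contains pseudo-cubes of unbounded dimension. By Thm. 1, complete knowledge of the target inputs then leaves a risk of $1/4$, while the target outputs reduce it to $\Theta(\varepsilon(m/B))$.

**Corollary 1 (No boosting).** *For every $q$, there is a class of permutations whose output-side risk is at most $10/q$ once $m\ge qB$, and at least $1/(16q)$ for every $m$.*

*Proof.* Apply Thm. 3 with $J=\{q\}\times\mathbb N$. ∎

Say that a parameter $\mathrm{Dim}(\mathcal H)\in[0,\infty]$ has *finite character* if it equals the supremum of its values on the finite subclasses of $\mathcal H$. The Natarajan, graph, DS and Littlestone dimensions have this property, whether applied to $\mathcal H$, to its inverses or to its disagreement sets. The next proof uses the diagonal argument of [8].

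**Corollary 2 (No dimension).** *Fix $B\ge1$. No parameter of finite character is finite exactly on the learnable classes of permutations.*

*Proof.* Suppose that $\mathrm{Dim}$ is such a parameter. The class $\mathcal H_{\{q\}\times\mathbb N}$ is not learnable, so $\mathrm{Dim}(\mathcal H_{\{q\}\times[d_q]})\ge q$ for some finite $d_q$. Let $J=\bigcup_q\{q\}\times[d_q]$. Then $\mathrm{Dim}(\mathcal H_J)=\infty$. However, $\phi_J(t)\le\max(1/Q,\max_{q\le Q}d_q/t)$ for every $Q$. Hence $\phi_J(t)\to0$, and $\mathcal H_J$ is learnable. ∎

## 4 Pseudo-inverse based adaptation

We next ask which of these curves can be reached by optimizing the bound of Thm. 2. The learner may choose $f$, $g$ and $\hat g$ in any way, with arbitrary classes $\mathcal H_2$ and $\mathcal H_2'$. We require only that $f$ be injective. Some restriction is needed: placing the whole predictor in $f$ and taking $\mathcal H_2=\{\mathrm{Id}\}$ makes the target risk itself one of the terms of $\Gamma$.

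**Theorem 5.** *Every class $\mathcal H$ of bijections satisfies at least one of the following.*

*(a) $\mathcal R_{\mathcal H,B}(m)=\tilde O(B/m)$.*

*(b) For every $m$ and every output-side learner that returns $(f,g,\hat g)$ with $f$ injective, some instance with $D_S=D_T$ has $\mathbb E\,\Gamma(f,g,\hat g)\ge1/4$.*

*Proof.* Suppose first that $\mathrm{DS}(\mathcal H^{-1})<\infty$. Apply Thm. 1 to the reversed pairs. Since $\nu\le B\,(y\circ D_S)$, we obtain $\psi:\mathcal Y\to\mathcal X$ with $\mathbb E\,R_\nu[\psi,y^{-1}]=\tilde O(B/m)$. Let $h(x)$ be an output of largest $\nu$-mass in $\psi^{-1}(x)$, or arbitrary if this set is empty.

Suppose that $\psi(y(x))=x$ but $h(x)=a\ne y(x)$. Then $\psi$ errs at $a$, and $\nu(a)\ge\nu(y(x))=D_T(x)$. Moreover, $a$ determines $x$. It follows that $R_{D_T}[h,y]\le2R_\nu[\psi,y^{-1}]$, which gives (a).

Suppose instead that $\mathrm{DS}(\mathcal H^{-1})=\infty$. For $x\sim D_T$, put $a=y(x)$, $v=f(x)$ and $v'=\hat g(a)$. Consider the equalities
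$$g(v')=a,\quad g(v')=g_T^*(v'),\quad g_T^*(v)=a,\quad \hat g_T(g_T^*(v'))=v',\quad \hat g_T(g_T^*(v))=v.$$
By the definition of discrepancy, the second fails with probability at most
$$R_{D_S}[h,h_S^*]+R_{D_S}[h_S^*,h_T^*]+\mathrm{disc}_{\mathcal H_2}(f\circ D_S,\hat g\circ\nu).$$
The failure probabilities of the other four are the remaining four terms of $\Gamma$. Together, the five equalities imply $v'=v$. Extending $f^{-1}$ arbitrarily outside the image of $f$, we get
$$R_\nu[f^{-1}\circ\hat g,\,y^{-1}]\le\Gamma(f,g,\hat g).$$
The left side is the risk of an input-side learner for $\mathcal H^{-1}$. Thm. 1 gives (b). ∎

In particular, (b) holds for the class of Thm. 4 with curve $m^{-0.99}$. On this class the optimal risk tends to zero almost as fast as $1/m$, while no choice of architecture with injective features makes the bound tend to zero.

## 5 Small shifts

By Thm. 1, a class that is input-side learnable without shift is learnable at every $B$. The shift then costs only a constant factor in the risk, and no additive term is needed. One might hope to improve the output-side guarantees in the same way. The following example rules this out.

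**Theorem 6.** *There is a class $\mathcal H$ of permutations such that, for all $m\ge1$ and $1\le B\le2$,*
$$\frac{B-1}4\le\mathcal R_{\mathcal H,B}(m)\le B-1+\frac7{\sqrt m}.$$

*Proof.* For $i\in\mathbb N$ and $c\in\{0,1\}$, consider the pairs
$$x_i\mapsto(i,c),\qquad z_{i,c}\mapsto(i,c),\qquad o\mapsto o.\tag{4}$$
A template *of type $w\in\{0,1\}$* is a finite partial injection made of these pairs that, for every $i$, contains at most one of $x_i\mapsto(i,1-w)$ and $z_{i,w}\mapsto(i,w)$. Let $\mathcal H$ be the completion, by Lemma 5, of all templates of either type.

For the upper bound, put $\lambda=m^{-1/2}$. Define predictors $g_0,g_1$ that follow (4) at $o$ and $z_{i,c}$, and set
$$g_w(x_i)=\begin{cases}(i,1-w)&\text{if }\nu(i,w)<\lambda\,\nu(i,1-w),\\(i,w)&\text{otherwise.}\end{cases}$$
Let $y$ have type $w$, and let $\rho$ be the target mass of its private pairs. The errors of $g_w$ with $y(x_i)=(i,w)$ have total mass at most $\lambda$. If $y(x_i)=(i,1-w)$, then the pair with output $(i,w)$ is private, so errors of this kind have mass at most $\rho/\lambda$. Thus
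$$R_{D_T}[g_w,y]\le\lambda+\rho(1+1/\lambda).$$

The learner returns $y$ if it sees a private pair. Otherwise it returns whichever of $g_0,g_1$ has smaller empirical source risk. Call this choice $h$. Let $\Delta$ be the sum of the absolute deviations of the two empirical risks from their means, so that $\mathbb E\Delta\le m^{-1/2}$. Since $BD_S-D_T$ is a nonnegative measure of mass $B-1$,
$$R_{D_T}[h,y]\le BR_{D_S}[g_w,y]+B\Delta\le R_{D_T}[g_w,y]+B-1+B\Delta.$$
The probability of seeing no private pair is at most $(1-\rho/B)^m$, and $\rho(1-\rho/B)^m\le B/m$. Combining these estimates gives the upper bound.

For the lower bound, put $p=B-1$ and let $K$ be large. Choose $w$ uniformly, and independently choose uniformly random disjoint $K$-subsets $E_1,E_2$ of $[K^2]$. Let $y$ complete the template of type $w$ consisting of $o\mapsto o$ and

- $x_i\mapsto(i,w)$ and $z_{i,1-w}\mapsto(i,1-w)$, for $i\in[K^2]\setminus(E_1\cup E_2)$;
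- $x_i\mapsto(i,1-w)$, for $i\in E_1$;
- $z_{i,w}\mapsto(i,w)$, for $i\in E_2$.

Let $U$ be uniform on $[K^2]\times\{0,1\}$, and let $Q$ be uniform on the $2K$ inputs in the last two items. Set
$$\nu=(1-p)\delta_o+pU,\qquad D_T=y^{-1}\circ\nu,\qquad D_S=(D_T+pQ)/B.$$
This is an instance, and $\nu$ does not depend on the random choices.

Condition on the event, of probability $p/2$, that the test output is $(i,w)$ for some $i$. Except with probability $O(m^2/K)$, the indices of all non-anchor training and test points are distinct, and those drawn through $U$ avoid $E_1\cup E_2$. By symmetry, the indices are then a uniformly random tuple of distinct elements, and the test input is $x_i$.

There are four kinds of non-anchor pairs in (4). The component $U$ supplies two of them and $Q$ supplies the other two, each with probability $p/(2B)$ for either value of $w$. So, up to total variation $O(m^2/K)$, the sample and the test input are independent of $w$. The correct answer is $(i,w)$, and the conditional error is at least $1/2-O(m^2/K)$. Letting $K\to\infty$ gives the bound $p/4$. ∎

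Every discrepancy between $D_S$ and $D_T$ is at most their total variation distance, which is at most $B-1$. In the worst case for this class, a constant fraction of the largest permitted discrepancy must therefore be paid however much data is available. Without shift, the same class is learned at rate $O(m^{-1/2})$.

## 6 Conclusion

The discrepancy bounds for target inputs and target outputs look alike, but the optimal guarantees do not. With outputs, every admissible learning curve occurs, and no dimension of finite character identifies the learnable classes. For bijections with injective features, the pseudo-inverse bound of [1] can vanish only when the curve is $\tilde O(1/m)$. Its additive dependence on the shift reflects a real obstacle.

These results concern the realizable 0-1 loss. The examples use infinite output spaces, and we have not tried to optimize running time or the number of output samples. The joint dependence on labeled and output sample sizes remains open.
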